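\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\varphi}}

\begin{document}

\title{A Short Proof of the Convergence of a Distributed Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Xie, Zhang and Guo on distributed least squares (LS) over a sensor network, together with the regret bound and the convergence rate that follow from it. The hypotheses are the original ones: the regressors are only adapted, and the noise is a martingale difference with a bounded conditional moment of some order above two. The proof attaches a Gaussian density to each sensor and follows its logarithm at the true parameter. The adaptation step is handled by completing a square, and the combination step by the inequality between the arithmetic and geometric means. No stacked error equation, block matrix inequality or determinant inequality is needed. The same argument covers random time-varying weights and unbalanced directed graphs.
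\end{abstract}

\section{Introduction}

Distributed estimation allows a network of sensors to identify a parameter that none of them could identify alone. Recursive least squares (LS) is a natural basis for this task, and both diffusion \cite{Cattivelli2008} and consensus \cite{Mateos2012} versions have been proposed. Their mean-square analysis usually treats the regressors as independent or stationary, which rules out most signals generated under feedback.

For a single sensor such restrictions are unnecessary. Lai and Wei \cite{Lai1982} proved strong consistency of LS for adapted regressors under a minimal excitation condition, and estimates of this kind underlie stochastic adaptive control \cite{Chen1991,Guo1995}. Xie, Zhang and Guo \cite{XZG} extended this theory to a diffusion algorithm that fuses neighboring estimates by covariance intersection \cite{Julier1997}. Their main theorem bounds the weighted estimation error and the accumulated normalized prediction error by the logarithm of the regressor energy. Its proof stacks all errors into one vector, establishes three lemmas on block matrices and their determinants, expands a quadratic Lyapunov function, and applies a martingale estimation theorem to three sums.

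That work has since been extended to continuous time \cite{Zhu2023}, sparse parameters \cite{Gan2022}, growing dimensions \cite{Gan2026a,Gan2026b} and binary observations \cite{GuoZhang2026}. The shortest forms of the argument that we know are those in \cite{Gan2026b,GuoZhang2026}. They apply the key block matrix inequality before expanding the Lyapunov function, which removes one of the original martingale sums. They still quote that inequality from \cite{XZG} and work with the stacked error equation.

In this paper we prove the three theorems of \cite{XZG} directly from the algorithm. The proof has two features:
\begin{itemize}
\item The logarithmic determinant is made part of each sensor's Lyapunov function, which then becomes a scaled negative log-density. One scalar inequality, integrated once, replaces Lemmas 4.1--4.3 of \cite{XZG}.
\item Each increment of this function contains two negative terms, one to absorb each of its two noise terms. It only remains to see that two scalar sums are bounded above, and the network plays no part in that step.
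\end{itemize}

The ingredients are known. Covariance intersection is a normalized geometric mean of Gaussian densities; see Battistelli and Chisci \cite{Bat2014}, who also bound the fused quadratic error by the local ones. That geometric pooling does not increase the average logarithmic loss appears in Heskes \cite{Heskes1998}. The Gaussian integral is a classical route to Ky Fan's determinant inequality \cite{Ky1950,BB1961}. The Bayesian reading of recursive LS is standard in online learning \cite{Vovk2001,Kakade2004}, and local quadratic costs are used in \cite{Gan2022,Gan2026a} to derive distributed LS algorithms. The splitting of the noise terms is that of the single sensor theory \cite{Lai1982,Chen1991}, and our martingale lemma is a form of Chow's strong law \cite{Chow1965}. Our contribution is to combine these into a short proof.

Section II sets up the problem and Section III states the results. Section IV contains all the proofs, and Section V closes the paper.

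\section{Problem Formulation}

\subsection{Basic Notations}

We write $\|x\|$ for the Euclidean norm, and $\|x\|_{Q}^{2}=x^{\top}Qx$ for a positive definite matrix $Q$. Symmetric matrices are ordered in the semidefinite sense, and $\lambda_{\min}$, $\lambda_{\max}$ are their extreme eigenvalues. The indicator of an event is $\mathbf{1}\{\cdot\}$. A filtration $\{\F_k\}$ is fixed throughout, and $\E[\xi|\F_k]$ is defined whenever $\E[|\xi|\,|\F_k]<\infty$ a.s. Constants implied by $O(\cdot)$ may depend on the sample path.

\subsection{Graph Theory}

The sensors $1,\dots,n$ are the vertices of an undirected graph $\mathcal{G}$. Its weight matrix $\mathcal{A}=\{a_{ij}\}$ is symmetric, is positive on the edges and zero elsewhere, and satisfies
\begin{equation}\label{ds}
\sum_{j=1}^{n}a_{ji}=1\ \text{ for all } i,\qquad \sum_{i=1}^{n}a_{ji}=1\ \text{ for all } j.
\end{equation}
The entries of $\mathcal{A}^{s}$ are written $a_{ij}^{(s)}$. For connected $\mathcal{G}$ the diameter is $D_{\mathcal{G}}$, with $D_{\mathcal{G}}=1$ if $n=1$.

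\subsection{Observation Model}

Sensor $i$ sees regressors $\bph_{k,i}\in\mathbb{R}^{m}$ and scalar outputs
\begin{equation}\label{model}
y_{k+1,i}=\bph_{k,i}^{\top}\bth+w_{k+1,i},\qquad k\geq 0.
\end{equation}
The unknown vector $\bth\in\mathbb{R}^{m}$ is common to all sensors, and $w_{k+1,i}$ is noise.

\subsection{Distributed LS Algorithm}

The algorithm of \cite{XZG} starts from arbitrary vectors $\bth_{0,i}$ and positive definite matrices $P_{0,i}$ (deterministic or $\F_0$-measurable), and alternates two steps.

\emph{Adapt.} With $b_{k,i}=(1+\bph_{k,i}^{\top}P_{k,i}\bph_{k,i})^{-1}\in(0,1]$, set
\begin{align}
\bar{\bth}_{k+1,i}&=\bth_{k,i}+b_{k,i}P_{k,i}\bph_{k,i}(y_{k+1,i}-\bph_{k,i}^{\top}\bth_{k,i}),\label{A1}\\
\bar{P}_{k+1,i}&=P_{k,i}-b_{k,i}P_{k,i}\bph_{k,i}\bph_{k,i}^{\top}P_{k,i}.\label{A2}
\end{align}

\emph{Combine.} Set
\begin{align}
P_{k+1,i}^{-1}&=\sum_{j=1}^{n}a_{ji}\bar{P}_{k+1,j}^{-1},\label{C1}\\
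\bth_{k+1,i}&=P_{k+1,i}\sum_{j=1}^{n}a_{ji}\bar{P}_{k+1,j}^{-1}\bar{\bth}_{k+1,j}.\label{C2}
\end{align}

By the formulas for the inverse and the determinant of a rank-one update, (\ref{A2}) gives
\begin{equation}\label{rank1}
\begin{aligned}
\bar{P}_{k+1,i}^{-1}&=P_{k,i}^{-1}+\bph_{k,i}\bph_{k,i}^{\top},\\
\det\bar{P}_{k+1,i}&=b_{k,i}\det P_{k,i}.
\end{aligned}
\end{equation}
In particular, all the matrices $P_{k,i}$ and $\bar{P}_{k+1,i}$ are positive definite.

\section{The Main Results}

\subsection{Some Preliminaries}

We work under the conditions used in \cite{XZG}.

\begin{asm}\label{asm1}
Every $\{w_{k,i},\F_k\}$ is a martingale difference sequence, and $\sup_{k}\E[|w_{k+1,i}|^{\beta}|\F_k]<\infty$ a.s.\ for some constant $\beta>2$.
\end{asm}

\begin{asm}\label{asm2}
Every $\bph_{k,i}$ is $\F_k$-measurable.
\end{asm}

\begin{asm}\label{asm3}
$\mathcal{G}$ is connected, and all entries of $\mathcal{A}^{D_{\mathcal{G}}}$ are positive.
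\end{asm}

\begin{rem}
Assumption \ref{asm3} is needed only for Theorem \ref{thm3}. Its second half follows from the first under the usual convention that each sensor is its own neighbor. It is used in \cite[Remark 3.1]{XZG}, and we state it explicitly because it cannot be omitted. For example, take $n=2$, $m=1$ and $a_{12}=a_{21}=1$, with $\varphi_{k,i}=1$ for even $k+i$ and $\varphi_{k,i}=0$ otherwise. The network is persistently excited, yet the initial estimate $\theta_{0,1}$ passes back and forth unchanged forever.
\end{rem}

\subsection{Theoretical Results}

Put $\widetilde{\bth}_{k,i}=\bth-\bth_{k,i}$ and $e_{k,i}=\bph_{k,i}^{\top}\widetilde{\bth}_{k,i}$, and define
\begin{gather*}
S_t=\sum_{i=1}^{n}\sum_{k=0}^{t}b_{k,i}e_{k,i}^{2},\qquad
V_t=\sum_{i=1}^{n}\|\widetilde{\bth}_{t,i}\|_{P_{t,i}^{-1}}^{2},\\
r_t=\max_{i}\lambda_{\max}\{P_{0,i}^{-1}\}+\sum_{i=1}^{n}\sum_{k=0}^{t}\|\bph_{k,i}\|^{2},\\
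\sigma^{2}=\max_{i}\sup_{k}\E[w_{k+1,i}^{2}|\F_k].
\end{gather*}
Assumption \ref{asm1} makes $\sigma^2$ finite a.s. In the block notation of \cite{XZG}, $S_t$ is $\sum_{k\le t}\widetilde{\bm{\Theta}}_{k}^{\top}\bm{\Phi}_{k}\bm{b}_{k}\bm{\Phi}_{k}^{\top}\widetilde{\bm{\Theta}}_{k}$ and $V_t$ is $\widetilde{\bm{\Theta}}_{t}^{\top}\bm{P}_{t}^{-1}\widetilde{\bm{\Theta}}_{t}$. The three theorems below carry the same numbers as in that paper. The first is the main one.

\begin{thm}\label{thm1}
Under Assumptions \ref{asm1} and \ref{asm2}, as $t\to\infty$,
\begin{enumerate}
\item $S_t=O(\log r_t)$ a.s.;
\item $V_{t+1}=O(\log r_t)$ a.s.
\end{enumerate}
More precisely, for each $\varepsilon\in(0,1)$ there is an a.s.\ finite random variable $C$ such that, for all $t\geq0$,
\begin{align}
V_{t+1}+(1-\varepsilon)S_t
&\leq(\sigma^{2}+\varepsilon)\sum_{i=1}^{n}\log\det P_{t+1,i}^{-1}+C\nonumber\\
&\leq(\sigma^{2}+\varepsilon)\,mn\log r_t+C.\label{main}
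\end{align}
\end{thm}

\begin{rem}\label{rem:O}
Since $r_t$ is nondecreasing, (\ref{main}) implies 1) and 2) on every path where $r_t$ eventually exceeds $1$. On the other paths $\log r_t$ is never positive, so $O(\log r_t)$ has to be read as $O(1)$, and (\ref{main}) gives this too. The coefficient $\sigma^{2}$ is a maximum over the sensors, whereas the corresponding coefficient in \cite[Lemma 4.4]{XZG} is a sum.
\end{rem}

The next theorem concerns prediction. The regret of sensor $i$ at time $k$ is
$$
R_{k,i}=\big(\E[y_{k+1,i}|\F_k]-\bph_{k,i}^{\top}\bth_{k,i}\big)^{2}=e_{k,i}^{2}.
$$

\begin{thm}\label{thm2}
Suppose that Assumptions \ref{asm1} and \ref{asm2} hold and that $\sup_{k,i}\bph_{k,i}^{\top}P_{k,i}\bph_{k,i}<\infty$ a.s. Then, as $t\to\infty$,
$$
\sum_{i=1}^{n}\sum_{k=0}^{t}R_{k,i}=O(\log r_t)\quad\text{a.s.}
$$
\end{thm}

The last theorem gives the rate at which the estimates converge.

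\begin{thm}\label{thm3}
Under Assumptions \ref{asm1}--\ref{asm3}, as $t\to\infty$,
$$
\sum_{i=1}^{n}\|\widetilde{\bth}_{t+1,i}\|^{2}=O\bigg(\frac{\log r_t}{\lambda_{\min}^{n,t}}\bigg)\quad\text{a.s.},
$$
where
$$
\lambda_{\min}^{n,t}=\lambda_{\min}\bigg\{\sum_{j=1}^{n}\Big(P_{0,j}^{-1}+\sum_{k=0}^{t-D_{\mathcal{G}}+1}\bph_{k,j}\bph_{k,j}^{\top}\Big)\bigg\}.
$$
\end{thm}

\begin{rem}
All the estimates are therefore strongly consistent when $\log r_t=o(\lambda_{\min}^{n,t})$ and $\lambda_{\min}^{n,t}\to\infty$ a.s. This is the cooperative excitation condition of \cite{XZG}, and for $n=1$ it is the condition of \cite{Lai1982}.
\end{rem}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm1}}

For a number $c>0$ and $x\in\mathbb{R}^{m}$, define
\begin{equation}\label{U}
U_{k,i}(x)=\|x-\bth_{k,i}\|_{P_{k,i}^{-1}}^{2}+c\log\det P_{k,i}.
\end{equation}
The second term is chosen so that
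$$
g_{k,i}(x)=(2\pi c)^{-m/2}\exp\{-U_{k,i}(x)/(2c)\}
$$
is the Gaussian density with mean $\bth_{k,i}$ and covariance $cP_{k,i}$. It therefore has integral one. Define $\bar{U}_{k,i}$ and $\bar{g}_{k,i}$ in the same way from $\bar{\bth}_{k,i}$ and $\bar{P}_{k,i}$. The densities are only a device, and the first lemma assumes nothing about the noise.

\begin{lem}\label{lem1}
On every sample path and for every $c>0$,
\begin{equation}\label{step}
U_{k+1,i}(\bth)\leq\sum_{j=1}^{n}a_{ji}\big[U_{k,j}(\bth)+d_{k,j}\big],
\end{equation}
where
$$
d_{k,j}=w_{k+1,j}^{2}-b_{k,j}(e_{k,j}+w_{k+1,j})^{2}+c\log b_{k,j}.
$$
\end{lem}

\begin{IEEEproof}
\emph{Adaptation.} Fix $k$ and $j$, and drop the indices except in $\bth_{k,j}$. Let $\nu=y-\bph^{\top}\bth_{k,j}=e+w$. By (\ref{A1}) and $b\bph^{\top}P\bph=1-b$,
$$
\bar{\bth}-\bth_{k,j}=b\nu P\bph,\qquad y-\bph^{\top}\bar{\bth}=b\nu.
$$
Hence, at $x=\bar{\bth}$, the quadratic
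$$
q(x)=\|x-\bth_{k,j}\|_{P^{-1}}^{2}+(y-\bph^{\top}x)^{2}
$$
has gradient $2b\nu\bph-2b\nu\bph=0$ and value $b^{2}\nu^{2}(\bph^{\top}P\bph+1)=b\nu^{2}$. Its Hessian is $2\bar{P}^{-1}$ by (\ref{rank1}), so
$$
q(x)=\|x-\bar{\bth}\|_{\bar{P}^{-1}}^{2}+b\nu^{2}.
$$
Equating the two expressions at $x=\bth$ and using $\det\bar{P}=b\det P$, we get
\begin{equation}\label{adapt}
\bar{U}_{k+1,j}(\bth)=U_{k,j}(\bth)+d_{k,j}.
\end{equation}

\emph{Combination.} By (\ref{C1}) and (\ref{C2}), the functions $\sum_{j}a_{ji}\bar{U}_{k+1,j}$ and $U_{k+1,i}$ have the same gradient $2P_{k+1,i}^{-1}(x-\bth_{k+1,i})$. Thus
\begin{equation}\label{kappa}
\sum_{j=1}^{n}a_{ji}\bar{U}_{k+1,j}(x)=U_{k+1,i}(x)+\kappa,
\end{equation}
with $\kappa$ independent of $x$. Since $\sum_j a_{ji}=1$, the inequality between the weighted geometric and arithmetic means gives
$$
\exp\Big(-\frac{\kappa}{2c}\Big)g_{k+1,i}=\prod_{j=1}^{n}\bar{g}_{k+1,j}^{\,a_{ji}}\leq\sum_{j=1}^{n}a_{ji}\bar{g}_{k+1,j}.
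$$
Integrating over $\mathbb{R}^{m}$ yields $\exp(-\kappa/(2c))\leq1$, that is, $\kappa\geq0$. Now put $x=\bth$ in (\ref{kappa}) and use (\ref{adapt}).
\end{IEEEproof}

The second lemma is a form of the martingale strong law of Chow \cite{Chow1965}. We include its standard truncation proof for completeness.

\begin{lem}\label{lem2}
Let $1<p\leq2$. Let $\{f_k\}$ and $\{\xi_k\}$ be real adapted sequences with $\sup_k\E[|\xi_{k+1}|^{p}|\F_k]<\infty$ and $\E[\xi_{k+1}|\F_k]=0$ a.s. Then, for every $\varepsilon>0$,
$$
\sup_{t\geq0}\sum_{k=0}^{t}\big(f_k\xi_{k+1}-\varepsilon|f_k|^{p}\big)<\infty\quad\text{a.s.}
$$
\end{lem}

\begin{IEEEproof}
Let $T_k=1+\sum_{j\le k}|f_j|^{p}$, $X_k=f_k\xi_{k+1}/T_k$ and $H_k=\sum_{j\le k}\E[|X_j|^{p}|\F_j]$. Since $\sum_k|f_k|^{p}/T_k^{p}\leq\int_{1}^{\infty}s^{-p}ds$, we have $H_\infty<\infty$ a.s.

Fix an integer $N$ and let $Z_k=X_k\mathbf{1}\{H_k\leq N\}$. As $H_k$ is $\F_k$-measurable, $\E[Z_k|\F_k]=0$ and $\sum_k\E|Z_k|^{p}\leq N$. The parts $Z_k'=Z_k\mathbf{1}\{|Z_k|\leq1\}$ and $Z_k''=Z_k-Z_k'$ therefore satisfy $\sum_k\E|Z_k'|^{2}\leq N$ and $\sum_k\E|Z_k''|\leq N$. In
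$$
Z_k=\big(Z_k'-\E[Z_k'|\F_k]\big)+\big(Z_k''-\E[Z_k''|\F_k]\big),
$$
the first terms are the increments of an $L^{2}$-bounded martingale, which converges a.s., and the second terms are a.s.\ absolutely summable. So $\sum_kX_k$ converges a.s.\ on $\{H_\infty\leq N\}$ for each $N$, and hence a.s.

It follows that $\sum_{k\le t}f_k\xi_{k+1}=\sum_{k\le t}T_kX_k$ is $o(T_t)$ when $T_t\to\infty$, by Kronecker's lemma, and converges when $T_t$ is bounded, by Abel's test. The claim holds in both cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
Lemma \ref{lem1} holds path by path, so we may take $c=\sigma^{2}+\varepsilon$. Summing (\ref{step}) over $i$ with the help of (\ref{ds}), and then over $k$, gives
\begin{equation}\label{sum}
\sum_{i=1}^{n}U_{t+1,i}(\bth)\leq\sum_{i=1}^{n}U_{0,i}(\bth)+\sum_{i=1}^{n}\sum_{k=0}^{t}d_{k,i}.
\end{equation}

Fix a sensor and drop its index. Let $p=\min\{\beta/2,2\}$ and $\eta_{k+1}=w_{k+1}^{2}-\E[w_{k+1}^{2}|\F_k]$. Using first $\log b_k\leq b_k-1$, and then $w_{k+1}^{2}-c\leq\eta_{k+1}-\varepsilon$ and $0<b_k\leq1$, we obtain
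\begin{align*}
&d_k+(1-\varepsilon)b_ke_k^{2}\\
&\quad\leq-2b_ke_kw_{k+1}-\varepsilon b_ke_k^{2}+(1-b_k)(w_{k+1}^{2}-c)\\
&\quad\leq\big[(b_ke_k)(-2w_{k+1})-\varepsilon(b_ke_k)^{2}\big]\\
&\qquad+\big[(1-b_k)\eta_{k+1}-\varepsilon(1-b_k)^{p}\big].
\end{align*}
The variables $b_k$ and $e_k$ are $\F_k$-measurable. By Assumption \ref{asm1}, both $\E[w_{k+1}^{2}|\F_k]$ and $\E[|\eta_{k+1}|^{p}|\F_k]\leq2^{p}\E[|w_{k+1}|^{2p}|\F_k]$ are a.s.\ bounded in $k$. Lemma \ref{lem2}, with exponents $2$ and $p$ respectively, shows that the partial sums of each bracket are a.s.\ bounded above. Hence (\ref{sum}) yields
$$
\sum_{i=1}^{n}U_{t+1,i}(\bth)+(1-\varepsilon)S_t\leq C\qquad\text{for all }t,
$$
with $C<\infty$ a.s. By (\ref{U}), this is the first inequality in (\ref{main}).

Finally, (\ref{C1}) and (\ref{rank1}) give
\begin{equation}\label{info}
P_{t+1,i}^{-1}=\sum_{j=1}^{n}a_{ji}\big(P_{t,j}^{-1}+\bph_{t,j}\bph_{t,j}^{\top}\big),
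\end{equation}
so $P_{t+1,i}^{-1}\leq r_tI_m$ by induction. This proves the second inequality in (\ref{main}), and 1) and 2) follow by Remark \ref{rem:O}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm2}}

Let $K=\sup_{k,i}\bph_{k,i}^{\top}P_{k,i}\bph_{k,i}$. Then $b_{k,i}\geq1/(1+K)$, so the accumulated regret is at most $(1+K)S_t$. Part 1) of Theorem \ref{thm1} gives the result. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}

We follow the deduction in \cite{XZG}. Let $\alpha>0$ be the smallest entry of $\mathcal{A}^{D_{\mathcal{G}}}$. Each entry $a_{ji}^{(s+1)}=\sum_{l}a_{jl}^{(s)}a_{li}$ is a convex combination of entries of $\mathcal{A}^{s}$, so $a_{ji}^{(s)}\geq\alpha$ for all $s\geq D_{\mathcal{G}}$. Iterating (\ref{info}) gives
$$
P_{t+1,i}^{-1}=\sum_{j=1}^{n}\Big(a_{ji}^{(t+1)}P_{0,j}^{-1}+\sum_{k=0}^{t}a_{ji}^{(t+1-k)}\bph_{k,j}\bph_{k,j}^{\top}\Big).
$$
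For $t\geq D_{\mathcal{G}}$, discarding the terms with $k>t-D_{\mathcal{G}}+1$ leaves $P_{t+1,i}^{-1}\geq\alpha\lambda_{\min}^{n,t}I_m$. Therefore
$$
\sum_{i=1}^{n}\|\widetilde{\bth}_{t+1,i}\|^{2}\leq\frac{V_{t+1}}{\alpha\lambda_{\min}^{n,t}},
$$
and part 2) of Theorem \ref{thm1} gives the result. \hfill$\blacksquare$

\begin{rem}
The proofs never use the symmetry of $\mathcal{A}$, and Lemma \ref{lem1} needs only that the current weights are nonnegative with $\sum_ja_{ji}=1$. This has two consequences.

First, Theorems \ref{thm1} and \ref{thm2} hold with the same proofs if (\ref{C1}) and (\ref{C2}) use any $\F_{k+1}$-measurable doubly stochastic matrix at step $k$. The weights may thus depend on the newest observations. Time-varying balanced digraphs were treated earlier in \cite{Gan2026a}.

Second, let $\mathcal{A}$ belong to a fixed strongly connected digraph and satisfy only the first condition in (\ref{ds}). The Perron--Frobenius theorem gives numbers $v_i>0$ with $\sum_ia_{ji}v_i=v_j$. Multiplying (\ref{step}) by $v_i$ before summing gives (\ref{sum}) with weight $v_i$ on sensor $i$, and the rest of the argument is unchanged. Parts 1) and 2) of Theorem \ref{thm1}, and with them Theorems \ref{thm2} and \ref{thm3}, therefore do not require balanced weights.
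\end{rem}

\section{Concluding Remarks}

We have derived the convergence theory of \cite{XZG} from one pathwise inequality and the martingale strong law. The Lyapunov function (\ref{U}) is a scaled negative log-density, so after fusion it is at most the weighted average of its values at the neighbors. Once this is known, the remaining estimates concern one sensor at a time and are the same as for classical LS. The combination step used only that the fused density is a normalized geometric mean, so the approach may also be useful for other estimators with this fusion rule.

\end{document}
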